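# BESSEL'S INEQUALITY FOR THE EARTH MOVER'S COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Móri and Székely proved a Cauchy–Schwarz inequality for their earth mover's covariance. We ask whether it also satisfies Bessel's inequality: if $X_1,\dots,X_n$ are independent, is $\sum_i \operatorname{eCov}^2(X_i,Y)$ at most a constant times $\operatorname{eVar}^2(Y)$? In general it is not, and the best bound available in a given metric space is governed by Talagrand's $\gamma_2$ functional. Our main result is that the inequality holds, with a universal constant, for every log-concave $Y$ in a Euclidean or Hilbert space. It holds even for the quadratic transportation cost. For this cost the best constant is $1$ when $Y$ is Gaussian, and also when $Y$ is real valued and log-concave.

## 1. Introduction: What comes after Cauchy–Schwarz?

Let $X$ and $Y$ be random variables with finite first moments in complete separable metric spaces. The distance of two pairs is the sum of the distances of their coordinates. We write $P_X$ for the law of $X$, $W_p$ for the Wasserstein distance of order $p$, and $Y'$ for an independent copy of $Y$. Móri and Székely [18] introduced the earth mover's covariance, variance and correlation:
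$$\operatorname{eCov}(X,Y)=W_1\big(P_{(X,Y)},P_X\otimes P_Y\big),\qquad \operatorname{eVar}(Y)=\operatorname{eCov}(Y,Y)=\mathbb E\,\delta(Y,Y'),$$
$$\operatorname{eCor}(X,Y)=\frac{\operatorname{eCov}(X,Y)}{\min\{\operatorname{eVar}(X),\operatorname{eVar}(Y)\}}.$$
Here $\delta$ is the metric. Their main theorem says that $\operatorname{eCor}\le1$.

Pearson's correlation has a stronger property. By Bessel's inequality, the squared correlations of $Y$ with independent variables have sum at most $1$. Thus only a few of many independent causes can be strongly correlated with one effect. The earth mover's counterpart of this property is the following.

**(B1)** For every $n$ and all independent $X_1,\dots,X_n$,
$$\sum_{i=1}^n\operatorname{eCov}^2(X_i,Y)\le C\operatorname{eVar}^2(Y).$$

The $X_i$ may take values in any spaces, and they may be coupled with $Y$ in any way. Thus (B1) is a property of the law of $Y$. If the variables are standardized to have the same earth mover's variance, it reads $\sum_i\operatorname{eCor}^2(X_i,Y)\le C$.

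We also need a quadratic version. For a square integrable $Y$ in a real separable Hilbert space put
$$J(X,Y)=\mathbb E\,W_2^2(P_{Y|X},P_Y).$$
Equivalently, $J(X,Y)$ is the minimum of $\mathbb E|Y-Y^*|^2$ over copies $Y^*$ of $Y$ that are independent of $X$. Hence
$$\operatorname{eCov}^2(X,Y)\le J(X,Y)\le \mathbb E|Y-Y'|^2,\tag{1.1}$$
and the second inequality is an equality when $X=Y$.

**(B2)** For every $n$ and all independent $X_1,\dots,X_n$,
$$\sum_{i=1}^nJ(X_i,Y)\le C\,\mathbb E|Y-Y'|^2.$$

Conditional transport costs such as $J$ were studied by Wiesel [23] and by Nies, Staudt and Munk [19]. The latter paper also determines when $\operatorname{eCor}=1$. For a survey see [7], and for recent work on extremal couplings see [1, 21].

The ratio $J(X_i,Y)/\mathbb E|Y-Y'|^2$ is the sensitivity index of Borgonovo, Figalli, Plischke and Savaré [6], which is used to rank the inputs of a model. So (B2) bounds the total importance of independent inputs. For Sobol' indices and kernel indices such bounds follow from orthogonal decompositions, see [8]. We know of no earlier bound of the form (B1) or (B2).

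Mutual information suggests a first attempt. If the $X_i$ are independent, and $Z$ is conditionally independent of them given $Y$, then
$$\sum_i I(X_i;Z)\le I\big((X_1,\dots,X_n);Z\big)\le I(Y;Z).\tag{1.2}$$
For a standard normal $Y$, Talagrand's transportation inequality therefore gives $\sum_iJ(X_i,Y)\le 2I((X_1,\dots,X_n);Y)$. This bound is infinite whenever $Y$ is a function of the inputs.

We will prove (B1) and (B2) for all log-concave $Y$, with constants that depend neither on the dimension nor on the covariance of $Y$.

## 2. How much does the metric space decide?

Two examples show what we cannot expect.

**Example 2.1.** Let $X_1,\dots,X_n$ be independent symmetric signs. Take orthonormal vectors $e_w$, $w\in\{-1,1\}^n$, and let $Y=e_{(X_1,\dots,X_n)}$. The function $(x,e_w)\mapsto xw_i/\sqrt2$ is $1$-Lipschitz. Its mean is $1/\sqrt2$ under the law of $(X_i,Y)$ and $0$ under the product law. Thus $\sum_i\operatorname{eCov}^2(X_i,Y)\ge n/2$, although $\operatorname{eVar}(Y)\le\sqrt2$.

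**Example 2.2.** Pairwise independence, which suffices for Pearson's correlation, does not suffice here. Let $Y$ be uniform on the unit square. The variables $w(Y)$, where $w$ runs over the nonconstant Walsh functions of the square, are pairwise independent symmetric signs.

Suppose that $w$ is constant on the cells of the dyadic grid $\Gamma_k$ of mesh $2^{-k}$. The test function $(x,y)\mapsto x\,w(y)\operatorname{dist}(y,\Gamma_k)$ gives $\operatorname{eCov}(w(Y),Y)\ge2^{-k}/6$. There are $3\cdot4^{k-1}$ new Walsh functions at level $k$, so every level adds at least $1/48$ to the sum of squares.

Example 2.1 is a special case of a general phenomenon. For a finite metric space $(A,\delta)$ let
$$\gamma_2(A)=\inf_\mu\max_{y\in A}\int_0^\infty\sqrt{\log\frac1{\mu(B(y,r))}}\,dr,$$
where $\mu$ runs over the probability measures on $A$. For a general space $\mathcal M$ let $\gamma_2(\mathcal M)$ be the supremum over its finite subsets. We use three classical facts, in which $L$ is a universal constant. See [22] and [16, Section 1.1.1].

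1. If a centered process satisfies $\mathbb P(|Z_y-Z_z|>u)\le2e^{-u^2/(2\delta^2(y,z))}$ for all $u>0$, then $\mathbb E\max_AZ\le L\gamma_2(A)$.
2. If a centered Gaussian process satisfies $\mathbb E(G_y-G_z)^2\ge\delta^2(y,z)$, then $\mathbb E\max_AG\ge\gamma_2(A)/L$.
3. Every finite $A$ has a subset $A_0$ with $\gamma_2(A_0)\ge\gamma_2(A)/L$ that carries an ultrametric $\rho$ with $\rho\le\delta\le L\rho$.

**Theorem 2.3.** *The supremum of $\big(\sum_i\operatorname{eCov}^2(X_i,Y)\big)^{1/2}$, over all $\mathcal M$ valued $Y$ and all finite independent families $(X_i)$, lies between two universal positive multiples of $\gamma_2(\mathcal M)$. This remains true if each $X_i$ must take just two values, both in $\mathcal M$.*

*Proof.* Let $\sum a_i^2=1$, and let $\varphi_i$ be a $1$-Lipschitz Kantorovich potential for $\operatorname{eCov}(X_i,Y)$. Put
$$Z_y=\sum_ia_i\big[\varphi_i(X_i,y)-\mathbb E\varphi_i(X_i,y)\big].$$
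Then $\sum_i a_i\operatorname{eCov}(X_i,Y)=\mathbb EZ_Y\le\mathbb E\sup_yZ_y$. The process has continuous paths, and Hoeffding's inequality gives the hypothesis of fact 1. The upper bound follows.

For the lower bound we may, by fact 3, work on a finite set $A$ of at least two points with an ultrametric $\rho\le\delta\le L\rho$. For each integer $k$ the open $\rho$-balls of radius $2^k$ partition $A$. Attach independent symmetric signs to these balls, independently for different $k$, and let $\xi_k(y)$ be the sign of the ball containing $y$. Put
$$f(y)=\tfrac14\sum_{|k|\le k_0}2^k\xi_k(y),$$
where $k_0$ is large. The points $y,z$ lie in different balls iff $2^k\le\rho(y,z)$. Therefore
$$|f(y)-f(z)|\le\rho(y,z),\qquad \mathbb E(f(y)-f(z))^2\ge\rho^2(y,z)/32.$$

List the equally likely outcomes of $f$, and repeat the list $r$ times to get $f_1,\dots,f_n$. Let $x_1,x_{-1}\in A$ realize the $\delta$-diameter of $A$. After adding constants we have $|f_i|\le\delta(x_1,x_{-1})/2$.

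Take independent symmetric signs $\sigma_i$, let $X_i=x_{\sigma_i}$, and let $Y$ maximize $\sum_i\sigma_if_i$ on $A$. The function $(x_{\pm1},y)\mapsto\pm f_i(y)$ is $1$-Lipschitz, so $\operatorname{eCov}(X_i,Y)\ge\mathbb E\,\sigma_if_i(Y)$. Hence
$$\Big(\sum_i\operatorname{eCov}^2(X_i,Y)\Big)^{1/2}\ge\mathbb E\max_{y\in A}\frac1{\sqrt n}\sum_i\sigma_if_i(y).$$
Let $r\to\infty$, and apply the central limit theorem and fact 2. ∎

A standard normal vector in $\mathbb R^d$ lies near a sphere whose $\gamma_2$ is of order $d$, while its earth mover's variance is of order $\sqrt d$. Thus even in this case (B1) cannot come from the geometry of the range alone. We have to use the distribution.

## 3. Bessel's inequality for log-concave distributions

A random vector in $\mathbb R^d$ is *log-concave* if it has a log-concave density on an affine subspace. It is *isotropic* if its mean is $0$ and its covariance is the identity. A Hilbert space valued variable is log-concave if its finite dimensional projections are. Examples are all Gaussian variables and the uniform distributions on convex bodies.

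By Borell's theorem [5], log-concave variables have finite moments and satisfy $\mathbb E|Z|^2\le C(\mathbb E|Z|)^2$ with a universal $C$. Applying this to $Z=Y-Y'$ and using (1.1), we see that (B2) implies (B1) in the log-concave case.

Write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The triangle inequality for $W_2$ gives
$$\sqrt{J(X,Y)}\le\sqrt{J(X,Z)}+2\|Y-Z\|_2.\tag{3.1}$$
So it is enough to prove (B2) for finite dimensional projections.

Our plan is to make $Y$ forget its value gradually, by resampling it at coarser and coarser scales. Each step costs at most a multiple of the information that is still remembered, and this information can be summed over $i$ by (1.2). The use of mutual information at many scales is familiar from [2]. To add the scales without a loss depending on the dimension, we must resample different directions at different speeds.

The deep input is a theorem of Guan [10] on Eldan's stochastic localization [9]. Let $W$ be isotropic and log-concave in $\mathbb R^m$, let $B$ be an independent standard Brownian motion, and put $\theta_t=tW+B_t$ and $A_t=\operatorname{Cov}(W\mid\theta_t)$. Guan proved that $\mathbb E\operatorname{tr}A_t^2\le C_0m$ for all $t>0$, where $C_0$ is universal. Since $\frac d{dt}\mathbb EA_t=-\mathbb EA_t^2$, it follows that
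$$\mathbb E\big|\mathbb E[W\mid\theta_t]\big|^2=m-\mathbb E\operatorname{tr}A_t\le C_0mt.\tag{3.2}$$
See [12, Lemma 2.3 and (28)]. We first deduce that a weak observation of $W$ transmits only a small part of any side information.

**Lemma 3.1.** *Let $W$ be isotropic and log-concave in $\mathbb R^m$, let $O$ be any random variable, and let $N$ be standard normal and independent of $(W,O)$. For $s>0$ and $0<\varepsilon\le1$,*
$$I(O;\sqrt s\,W+N)\le\varepsilon I(O;W)+\frac{C_0ms^2}{4\varepsilon}.$$

*Proof.* Take $B$ independent of $(W,O)$. Put $g(t)=\mathbb E|\mathbb E[W\mid O,\theta_t]|^2$, and let $g_0(t)$ be the left side of (3.2). The function $g$ is nondecreasing, because conditioning on $\theta_t$ gives the same result as conditioning on the path up to time $t$.

The I-MMSE formula [11], applied unconditionally and conditionally on $O$, says that
$$I(W;\theta_t)=\frac12\int_0^t(m-g_0),\qquad I(W;\theta_t\mid O)=\frac12\int_0^t(m-g).$$
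Since $O$ and $\theta_t$ are conditionally independent given $W$, subtraction gives $I(O;\theta_t)=\frac12\int_0^t(g-g_0)$. With $T=s/\varepsilon$ we obtain
$$I(O;\theta_s)\le\frac12\int_0^sg\le\frac\varepsilon2\int_0^Tg=\varepsilon I(O;\theta_T)+\frac\varepsilon2\int_0^Tg_0.$$
Now use $I(O;\theta_T)\le I(O;W)$ and (3.2). ∎

Next let $\nu$ have a log-concave density on $\mathbb R^d$, and let $S$ be positive definite. The Markov kernel $K_S$ acts on a point $u$ in two stages. It first observes $\theta=S^{1/2}u+N$, with $N$ standard normal. It then draws a new point from
$$\nu_\theta(dv)\propto e^{-|\theta-S^{1/2}v|^2/2}\,\nu(dv).$$
This is an anisotropic form of the proximal sampler of [14]. It preserves $\nu$. We write $D$ for relative entropy.

**Lemma 3.2.** *For every probability measure $\mu$ there is a coupling $(Z,\tilde Z)$ of $\mu$ and $\mu K_S$ such that $\mathbb E|S^{1/2}(Z-\tilde Z)|^2\le2D(\mu\|\nu)$.*

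*Proof.* Let $Z\sim\mu$ and $\theta=S^{1/2}Z+N$, and let $\mu_\theta$ be the conditional law of $Z$ given $\theta$. The chain rule gives $\mathbb E D(\mu_\theta\|\nu_\theta)\le D(\mu\|\nu)$.

In the variable $S^{1/2}v$, the measure $\nu_\theta$ has a log-concave density with respect to the standard normal law. Every such measure $\lambda$ satisfies Talagrand's inequality $W_2^2(\,\cdot\,,\lambda)\le2D(\,\cdot\,\|\lambda)$, see [4, 20]. Couple $\mu_\theta$ with $\nu_\theta$ optimally in this variable, and average over $\theta$. ∎

**Theorem 3.3.** *There is a universal constant $C$ with the following property. If $Y$ is log-concave in a Euclidean or separable Hilbert space, and $X_1,\dots,X_n$ are independent, then*
$$\sum_{i=1}^nJ(X_i,Y)\le C\,\mathbb E|Y-Y'|^2,\qquad\sum_{i=1}^n\operatorname{eCov}^2(X_i,Y)\le C\operatorname{eVar}^2(Y).$$

*Proof.* We only need the first inequality. We may suppose that $Y$ is finite dimensional and centered, with a nonsingular diagonal covariance matrix. Stretch each coordinate so that its variance is rounded up to an integer power of $2$. This does not decrease $J$, and it at most doubles $\mathbb E|Y|^2$. Grouping equal variances, we can write
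$$Y=(2^{l/2}U^l)_{l\in\mathbb Z},\qquad U^l\in\mathbb R^{d_l},\qquad V:=\mathbb E|Y|^2=\sum_l2^ld_l.$$
Here $U=(U^l)$ is isotropic and log-concave, with law $\nu$, and only finitely many blocks are present. Each block is also isotropic and log-concave.

Put
$$s_k=2^{-k+|k|/4},\qquad\alpha=\sum_{k\in\mathbb Z}\frac{2^{-k}}{s_k}=\sum_{k\in\mathbb Z}2^{-|k|/4}<\infty,$$
and let the matrix $S_j$ multiply block $l$ by $s_{j-l}$.

Fix integers $a<b$. Start from $U_a=U$, and obtain $U_{j+1}$ from $U_j$ by the kernel $K_{S_j}$, using fresh randomness. Denote the intermediate observation by $\theta_j=S_j^{1/2}U_j+N_j$. Every $U_j$ has law $\nu$. Put
$$Y_j=(2^{l/2}U_j^l)_l,\qquad H_j=I(U;U_j),\qquad R=\sum_{j=a+1}^b2^jH_j.$$

*Step 1: the transportation cost.* Fix $i$ and a value $x$ of $X_i$, and let $\mu_j$ be the conditional law of $U_j$. Then $\mu_{j+1}=\mu_jK_{S_j}$. Gluing the couplings of Lemma 3.2, we get variables $Z_j\sim\mu_j$ whose increments $\Delta_j=Z_{j+1}-Z_j$ satisfy
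$$\sum_ls_{j-l}\,\mathbb E|\Delta_j^l|^2\le2D(\mu_j\|\nu),\qquad a<j\le b.$$
In each block the Cauchy–Schwarz inequality gives
$$2^l\Big|\sum_j\Delta_j^l\Big|^2\le\Big(\sum_j\frac{2^{l-j}}{s_{j-l}}\Big)\sum_j2^js_{j-l}|\Delta_j^l|^2\le\alpha\sum_j2^js_{j-l}|\Delta_j^l|^2.$$
Sum over $l$, and average over $x$. The average of $D(\mu_j\|\nu)$ is $I(X_i;U_j)$, and $\sum_iI(X_i;U_j)\le H_j$ by (1.2). Therefore
$$\sum_i\mathbb E\,W_2^2\big(P_{Y_{a+1}|X_i},P_{Y_{b+1}|X_i}\big)\le2\alpha R.\tag{3.3}$$

*Step 2: the remembered information.* The capacity bound for a Gaussian channel gives
$$H_{j+1}\le I(U_j;\theta_j)\le\frac12\sum_ld_l\log(1+s_{j-l}).\tag{3.4}$$
In particular $R$ is finite. But (3.4) does not bound $R$ uniformly, because $\sum_{k\ge1}2^ks_k=\infty$. This is where we need Lemma 3.1.

Fix $j>a$. Write $\theta^l$ for the blocks of $\theta_j$, and put $\theta^{>l}=(\theta^m)_{m>l}$ and $O_l=(U,\theta^{>l})$. Data processing and the chain rule, taken in decreasing order of $l$, give
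$$H_{j+1}\le I(U;\theta_j)=\sum_lI(U;\theta^l\mid\theta^{>l})\le\sum_lI(O_l;\theta^l).\tag{3.5}$$
The noise in $\theta^l$ is independent of $(U_j,O_l)$. If $k=j-l\le0$, we simply use
$$I(O_l;\theta^l)\le I(U_j^l;\theta^l)\le\tfrac12d_l\log(1+s_k).$$
If $k=j-l\ge1$, we apply Lemma 3.1 to $W=U_j^l$ with $\varepsilon_k=2^{-k/3}/16$. Since $U$ and $\theta^{>l}$ are conditionally independent given $U_j$, we have $I(O_l;U_j^l)\le H_j+I(\theta^{>l};U_j)$. Thus
$$I(O_l;\theta^l)\le\varepsilon_k\Big[H_j+\frac12\sum_{m>l}d_m\log(1+s_{j-m})\Big]+4C_0\,2^{-7k/6}d_l.$$

Insert these bounds into (3.5), and collect the coefficient of each $d_l$. Since $\sum_{r>k}\varepsilon_r\le\frac14\,2^{-k/3}$ for $k\ge0$, we obtain
$$H_{j+1}\le\frac14H_j+\sum_lc_{j-l}\,d_l,\qquad c_k=\begin{cases}\log(1+s_k),&k\le0,\\[2pt] 4C_0\,2^{-7k/6}+\frac18\,2^{-13k/12},&k\ge1.\end{cases}$$
Now $\beta=\sum_k2^kc_k$ is a finite universal constant. Multiply the recursion by $2^{j+1}$, and sum over $a<j<b$. The result is $R-2^{a+1}H_{a+1}\le R/2+2\beta V$, that is,
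$$R\le2^{a+2}H_{a+1}+4\beta V.\tag{3.6}$$
By (3.4) we have $H_{a+1}=O(|a|)$ as $a\to-\infty$, so the first term tends to $0$.

*Step 3: the two ends of the chain.* By the triangle inequality and (3.3),
$$\Big(\sum_iJ(X_i,Y)\Big)^{1/2}\le\sqrt n\,\|Y-Y_{a+1}\|_2+\sqrt{2\alpha R}+\Big(\sum_iJ(X_i,Y_{b+1})\Big)^{1/2}.\tag{3.7}$$
The pairs $(U,\theta_a)$ and $(U_{a+1},\theta_a)$ have the same law. Comparing both $U$ and $U_{a+1}$ with $S_a^{-1/2}\theta_a$, we get
$$\|Y-Y_{a+1}\|_2^2\le4\sum_l2^ld_l/s_{a-l},$$
which tends to $0$ as $a\to-\infty$.

By (3.4), $I(X_i;Y_{b+1})\le H_{b+1}\to0$ as $b\to\infty$, uniformly in $a$. By Pinsker's inequality there is then a copy of $Y$, independent of $X_i$, that equals $Y_{b+1}$ with probability tending to $1$. Both variables have the fixed finite fourth moment $\mathbb E|Y|^4$. Hence $J(X_i,Y_{b+1})\to0$, uniformly in $a$.

Letting $a\to-\infty$ and $b\to\infty$ in (3.6) and (3.7), we conclude that $\sum_iJ(X_i,Y)\le8\alpha\beta V$. ∎

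**Remark 3.1.** Suppose that $Y$ is log-concave and $\operatorname{eVar}(X_i)\ge\operatorname{eVar}(Y)>0$ for all $i$. Then at most $C/r^2$ of the independent variables $X_i$ can satisfy $\operatorname{eCor}(X_i,Y)\ge r$. In Example 2.1 there are arbitrarily many with $\operatorname{eCor}(X_i,Y)\ge1/2$, even after rescaling them in this way.

## 4. Two cases with the best constant

Taking $n=1$ and $X_1=Y$ shows that the constant in (B2) is at least $1$. We now reach this value in two cases, by arguments that do not use Guan's theorem. On the line more is true, and the stronger statement characterizes log-concavity.

**Theorem 4.1.** *Let $Y$ be real valued with finite variance, and let its density be positive and continuous on an open interval and zero elsewhere. The inequality*
$$\sum_{i=1}^nJ(X_i,Y)\le J\big((X_1,\dots,X_n),Y\big)\tag{4.1}$$
*holds for all independent $X_1,\dots,X_n$, however they are coupled with $Y$, if and only if $Y$ is log-concave. In particular, every real log-concave $Y$ satisfies (B2) with $C=1$.*

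*Proof.* Let $f$, $F$ and $q$ be the density, the distribution function and the quantile function of $Y$. Put $\Lambda(u)=\int_0^uq$ and $\kappa=f\circ q$, so that $\Lambda''=1/\kappa$. It is known that $f$ is log-concave iff $\kappa$ is concave [3].

Let $\mu$ have distribution function $G$. Write $(G^{-1}(u)-q(u))^2$ as the integral of $2|t-q(u)|$ over the $t$ between $q(u)$ and $G^{-1}(u)$. Fubini's theorem gives
$$W_2^2(\mu,P_Y)=2\int_{\mathbb R}\int_{F(t)}^{G(t)}(q(u)-t)\,du\,dt=2\int_{\mathbb R}\big[\Lambda(G)-\Lambda(F)-t(G-F)\big]\,dt.$$
The last integrand is nonnegative. Take $G(t)=F(t\mid X)$, whose expectation is $F(t)$. With the notation $\operatorname{Ent}(g)=\mathbb E\Lambda(g)-\Lambda(\mathbb Eg)$ we get
$$J(X,Y)=2\int_{\mathbb R}\operatorname{Ent}\big(F(t\mid X)\big)\,dt.\tag{4.2}$$

Concavity of $1/\Lambda''$ is the condition of Latała and Oleszkiewicz [13] for the convexity of $\operatorname{Ent}$. Indeed, if $g$ stays away from $0$ and $1$, Taylor's formula gives
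$$\operatorname{Ent}(g)=\mathbb E\int_0^1\frac{(1-r)(g-\mathbb Eg)^2}{\kappa\big(\mathbb Eg+r(g-\mathbb Eg)\big)}\,dr,$$
and $(x,u)\mapsto x^2/\kappa(u)$ is jointly convex when $\kappa$ is concave. For $g=g(X_1,X_2)$, independence and Jensen's inequality now yield
$$\operatorname{Ent}(g)-\operatorname{Ent}(\mathbb E[g\mid X_2])=\int\operatorname{Ent}\big(g(X_1,x)\big)\,P_{X_2}(dx)\ge\operatorname{Ent}(\mathbb E[g\mid X_1]).$$
By continuity this holds for all $[0,1]$ valued $g$. Then (4.2) and induction give (4.1).

Conversely, assume (4.1). Fix $u_1,u_2\in(0,1)$, and put $u=(u_1+u_2)/2$ and $t_0=q(u)$. Let $G_k$ be the distribution function with density $fu_k/u$ to the left of $t_0$ and $f(1-u_k)/(1-u)$ to the right. Then $G_k(t_0)=u_k$ and $(G_1+G_2)/2=F$.

Take a smooth $\psi$ supported near $t_0$, with $\int\psi^2=1$. Let $X_1\in\{-1,1\}$ and $X_2\in\{1,2\}$ be independent and uniform. For small $\eta$ we can prescribe
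$$F(t\mid X_1,X_2)=G_{X_2}(t)+\eta X_1\kappa(u_{X_2})\psi(t).$$
Put $\bar\kappa=(\kappa(u_1)+\kappa(u_2))/2$. Expand the inequality $J(X_1,Y)\le J((X_1,X_2),Y)-J(X_2,Y)$ to order $\eta^2$ by means of (4.2). This gives
$$\int\frac{\bar\kappa^2\psi^2}{\kappa(F)}\le\frac12\sum_{k=1}^2\int\frac{\kappa(u_k)^2\psi^2}{\kappa(G_k)}.$$
Shrinking the support of $\psi$ to $t_0$, we find that $\bar\kappa\le\kappa(u)$. Since $\kappa$ is continuous, it is concave. ∎

**Example 4.2.** Equality can hold in (B2) with any number of equal terms. Let $X_1,\dots,X_n$ be independent exponential variables with mean $n$, and let $Y=\min_iX_i$. Then $Y$ is standard exponential, $\Lambda(u)=u+(1-u)\log(1-u)$, and
$$\mathbb P(Y>t\mid X_i)=e^{-t(n-1)/n}\,\mathbf 1\{X_i>t\},\qquad t>0.$$
The integrand in (4.2) is $te^{-t}/n$. Hence $J(X_i,Y)=2/n$, and these numbers add up to $2=\mathbb E|Y-Y'|^2$.

**Theorem 4.3.** *If $Y$ is Gaussian in a Euclidean or separable Hilbert space, with any covariance, and $X_1,\dots,X_n$ are independent, then*
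$$\sum_{i=1}^nJ(X_i,Y)\le\mathbb E|Y-Y'|^2.$$

Only the law of $Y$ is assumed to be Gaussian. The proof uses the Föllmer drift, as in Lehec's proof of Talagrand's inequality [15]. For identity covariance, estimate (4.3) below is a form of inequality (16) of Mikulincer [17]. We let the coordinates start at different times, following the reverse water-filling rule of rate-distortion theory.

*Proof.* By (3.1) we may suppose that $Y$ is centered and finite dimensional, with independent coordinates of variances $\lambda_r>0$.

We may also suppose that each $X_i$ takes finitely many values. Indeed, along increasing finite partitions that generate $\sigma(X_i)$, the conditional laws of $Y$ converge weakly almost surely, and $W_2$ is lower semicontinuous.

Finally, take a copy $Y'$ independent of everything else. Replace $Y$ by $\sqrt{1-\eta}\,Y+\sqrt\eta\,Y'$ with probability $1-\eta$, and by $Y'$ with probability $\eta$. The law of $Y$ does not change, and by (3.1) we can let $\eta\to0$ at the end. After this replacement each density $h=dP_{Y|X_i=x}/dP_Y$ is smooth and bounded, has bounded derivatives, and is at least $\eta$.

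Let $T=\max_r\lambda_r$, and let $\Pi_t$ be the projection onto the coordinates with $\lambda_r>T-t$. Put $Z_t=\int_0^t\Pi_s\,dB_s$. Then $Z_T$ has the law of $Y$. We arrange that $Z_T=Y$, and that the path is conditionally independent of $(X_1,\dots,X_n)$ given $Y$.

Fix $i$ and $x$, and write $\mathbb E_x$ for expectation given $X_i=x$. The conditional law of the path has density $h(Z_T)$. Put
$$h_t(z)=\mathbb E\,h(z+Z_T-Z_t),\qquad v_t=\nabla\log h_t(Z_t).$$
Both $h_t(Z_t)$ and $\nabla h_t(Z_t)$ are martingales under the original law, so $v_t$ is a martingale under the conditional law. By Girsanov's theorem, the conditional law of $Z_T-\int_0^T\Pi_sv_s\,ds$ is $P_Y$, and
$$D(P_{Z_t|X_i=x}\|P_{Z_t})=\mathbb E_x\log h_t(Z_t)=\frac12\int_0^t\mathbb E_x|\Pi_sv_s|^2\,ds.$$
For $s<t$ we have $\Pi_t\Pi_s=\Pi_s$, hence $\mathbb E_x\langle\Pi_sv_s,\Pi_tv_t\rangle=\mathbb E_x|\Pi_sv_s|^2$. Therefore
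$$\begin{aligned}W_2^2(P_{Y|X_i=x},P_Y)&\le\mathbb E_x\Big|\int_0^T\Pi_sv_s\,ds\Big|^2=2\int_0^T(T-s)\,\mathbb E_x|\Pi_sv_s|^2\,ds\\&=4\int_0^TD(P_{Z_t|X_i=x}\|P_{Z_t})\,dt.\end{aligned}\tag{4.3}$$
Average over $x$, sum over $i$, and apply (1.2):
$$\sum_iJ(X_i,Y)\le4\int_0^TI(Y;Z_t)\,dt=2\sum_r\int_0^{\lambda_r}\log\frac{\lambda_r}{\tau}\,d\tau=2\sum_r\lambda_r=\mathbb E|Y-Y'|^2.\qquad∎$$

**Remark 4.1.** These theorems give explicit constants in (B1). Put $Z=Y-Y'$. If $Y$ is real and log-concave, then $|Z|$ is a nonnegative log-concave variable, so $\mathbb EZ^2\le2(\mathbb E|Z|)^2$. Thus (B1) holds with $C=2$. If $Y$ is Gaussian, then $\mathbb E|Z|^2\le\frac\pi2(\mathbb E|Z|)^2$, and (B1) holds with $C=\pi/2$.

If $Y$ is standard normal in $\mathbb R^d$, $d\ge2$, then $\mathbb E|Z|^2=2d$, and $\operatorname{Var}|Z|\le2$ by the Gaussian Poincaré inequality. Hence
$$\sum_i\operatorname{eCov}^2(X_i,Y)\le\frac d{d-1}\operatorname{eVar}^2(Y).$$
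This is asymptotically sharp, because the constant cannot be less than $1$.

The proof of Theorem 3.3 gives a large constant, and we have not determined the best one. The two cases above suggest its value.

**Conjecture 1.** Every log-concave $Y$ satisfies (B2) with $C=1$.

## 5. Conclusion

In a general metric space one variable can have a large earth mover's correlation with arbitrarily many independent variables, and Theorem 2.3 measures how far this can go. Theorem 3.3, our main result, shows that log-concavity rules this out in every dimension: the Cauchy–Schwarz inequality of [18] then extends to a Bessel inequality. Consequently the optimal transport sensitivity indices of independent inputs have a universally bounded sum whenever the output is log-concave. By Theorems 4.1 and 4.3 the sum is at most $1$ for real log-concave outputs and for Gaussian outputs, as it is for first-order Sobol' indices. Whether the bound $1$ holds for all log-concave outputs remains open.
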